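# Good measurement matrices for a fixed threshold $u\ge2$ need $\Omega(d^2\ln n)$ rows when $u<d\le n^{1/2-\epsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In threshold group testing, up to $d$ of $n$ items are defective, and a test is positive exactly when it contains at least $u$ of them. The scheme of Bui, Kuribayashi, Cheraghchi, and Echizen combines a disjunct matrix with a *good measurement matrix*, in which every defective item lies in a row with exactly $u$ defective items. When $n$ is polynomial in $d$, the first matrix has $O(d^2)$ rows, while their bound for the second is $O(d^2\ln n)$. We ask whether this logarithm can be removed. It cannot: for fixed $u\ge2$ and $\epsilon>0$, and for $u<d\le n^{1/2-\epsilon}$, every good measurement matrix has $\Omega(d^2\ln n)$ rows. In this range, the optimal number of non-adaptive tests correcting $e$ errors is therefore $\Theta(d^2\ln n+ed)$. For $d=n^\theta$ with fixed $0<\theta<1/2$ and no errors, threshold testing thus costs a factor $\Theta(\ln n)$ more than classical group testing. The proof rests on a lemma that extends a random set of items to a small zero-sum set. A separate argument shows that, for fixed $u\ge2$ and $d\ge\sqrt{n\ln n}$, the smallest good measurement matrix has $\Theta(n\ln n)$ rows.

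## I. Introduction

Group testing, introduced by Dorfman [2], finds up to $d$ defective items among $n$ by testing pools of items. In classical group testing (CGT), one defective item makes a pool positive. In the threshold group testing (TGT) of Damaschke [3], a positive pool needs $u$ defective items. We consider TGT without a gap, so that every other pool is negative. Our designs are non-adaptive and must work for every defective set.

A random design for CGT has $O(d^2\ln n)$ tests, but algebraic designs can do better. If $d=n^\theta$ for a constant $0<\theta<1/2$, the Reed–Solomon construction of Kautz and Singleton [5] has $O(d^2)$ tests, which is optimal [4].

For TGT with fixed $u$, Cheraghchi [6] gave a design with $O(d^2\ln d\,\ln(n/d))$ tests. He also proved the lower bound $\Omega(d^2\ln n/\ln d+ed)$ for $e$ errors and $n$ sufficiently large in terms of $d$. De Marco et al. [7] proved the lower bound $\Omega(\min\{d^2/u^2,n/u\})$. The case $u=2$ is the problem of learning a hidden clique. Alon and Asodi [8] gave nearly matching bounds for cliques of a given size, and the bounds $\Omega(n\ln n)$ and $O(n\ln^2n)$ for unrestricted size. Efficient decoding is studied in [1], [9], and the average case in [12].

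Two recent lower bounds are close to our problem. Chung, Matsumoto, and Mazumdar [10] showed that $\Omega(d)$ rows are needed to bisect every $d$-set when $d\le n/2$. Zhang [11] showed, for fixed $u$ and $u<d\le n/2$, that $\Theta(d\ln(n/d))$ rows are needed if every $d$-set must meet some row in between $1$ and $u$ items. Bounds of this kind can be applied to the rows through one item. They cannot simply be summed over the items, since a large row may serve many items.

### A. Contribution

Bui et al. [1] build their scheme from a Reed–Solomon disjunct matrix and a random good measurement matrix. Only the first enjoys the algebraic saving, which suggests the following question.

> Does a good measurement matrix with $o(d^2\ln n)$ rows exist when $d=n^\theta$?

For fixed $u\ge2$, the answer is no if $\theta<1/2$ and yes if $\theta>1/2$.

The negative answer is our main result (Theorem 1). The earlier lower bounds are of order at most $d^2$ in this range. To our knowledge, they left open whether TGT is harder than CGT there. Theorem 1 also allows the threshold to grow. For example, it gives $\Omega(d^2\ln n/u)$ rows when $d\le n^{1/2-\epsilon}$ and $u$ is even and at most a small constant times $d$.

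Theorem 2 treats larger $d$ and shows that the exponent $1/2$ cannot be increased. Table I compares the bounds. We do not determine the order when $n^{1/2-o(1)}\le d=o(\sqrt{n\ln n})$, where a factor of at most $O(\ln n)$ remains.

**Table I.** Lower bounds on the number of tests for a fixed threshold $u\ge2$.

| Source | Range | Lower bound | Tight? |
|---|---|---|---|
| Cheraghchi [6] | $n\ge n_0(d)$ | $\Omega(d^2\ln n/\ln d+ed)$ | no |
| De Marco et al. [7] | general | $\Omega(\min\{d^2,n\})$ | no |
| Alon and Asodi [8] | $u=2$, $d=n$ | $\Omega(n\ln n)$ | within $O(\ln n)$ |
| **Corollary 1** | $u<d\le n^{1/2-\epsilon}$ | $\Omega(d^2\ln n+ed)$ | yes |
| **Theorem 2** | $d\ge\sqrt{n\ln n}$ | $\Omega(n\ln n)$ | yes, for good matrices |

### B. Organization

Section II gives the definitions and two known tools. Section III reviews the matrices of [1]. Section IV proves the new bounds and instantiates them. Section V states what remains open.

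## II. Preliminaries

We use the following notation.

1. $[n]=\{1,\dots,n\}$ is the set of items, and $D$ is the defective set.
2. A row of a binary matrix is identified with its support $Q\subseteq[n]$. Rows may repeat.
3. If each item $x$ has a value $v(x)$ in an abelian group $\Gamma$, then $\sigma(A)=\sum_{x\in A}v(x)$.
4. A *transversal* of disjoint sets, called *bins*, consists of exactly one item from each bin.

### A. Problem definition

The test $Q$ is positive if $|Q\cap D|\ge u$ and negative otherwise. We assume $u\le|D|\le d$, since smaller sets cannot be detected. Let $t(n,d,u;e)$ be the least number of tests for which any two distinct such sets have outcome vectors differing in at least $2e+1$ places. This is the number of tests needed to identify $D$ despite $e$ erroneous outcomes.

### B. Two known tools

A random set $A$ is *$\kappa$-spread* if $\Pr[Y\subseteq A]\le\kappa^{-|Y|}$ for every set $Y$. The first tool is the spread lemma of Alweiss et al. [13], in the form obtained by Frankston et al. [14].

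**Lemma 1** ([14]). *There is an absolute constant $C_0$ with the following property. Let $A$ be a $\kappa$-spread random subset of a set $V$ of $N\ge2$ items. Keep each item of $V$ independently with probability $p\ge C_0\ln N/\kappa$. Then, with probability at least $1/2$, the kept items contain a set in the support of $A$.*

The second tool is the polynomial argument of Alon and Füredi [15]. It is used only for Theorem 2.

**Lemma 2.** *Given sets $Q_1,\dots,Q_m$, call a set clear if it meets none of them in exactly $u-1$ items. If $A$ is clear and $Y$ is any set, then some clear $Z$ satisfies $A\cap Y\subseteq Z\subseteq A\cup Y$ and $|Z\triangle Y|\le m$.*

*Proof.* Write $Z=Y\triangle S$ with $S\subseteq A\triangle Y$. The function $\prod_k(|Q_k\cap Z|-u+1)$ is a multilinear polynomial of degree at most $m$ in the indicator vector of $S$. It is nonzero at $S=A\triangle Y$. It is therefore nonzero when $S$ is the set of variables of one of its monomials of least degree. ∎

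## III. Review of Bui et al.'s scheme

The scheme of [1] uses a matrix $\mathcal G$ to isolate exactly $u$ defective items. It then uses a disjunct matrix $\mathcal M$ and its complement to identify them. The matrix $\mathcal M$ has $O(d^2\ln^2n/\mathsf W^2(d\ln n))$ rows, where $\mathsf W$ is the Lambert function. This is $O(d^2)$ when $d=n^\theta$. The requirement on $\mathcal G$ is Definition 2 of [1], imposed on all admissible defective sets.

**Definition 1.** A matrix with $n$ columns is a *good $(n,d,u;e)$-measurement matrix* if, for every $D$ with $u\le|D|\le d$ and every $i\in D$, more than $e$ rows $Q$ satisfy $i\in Q$ and $|Q\cap D|=u$. Let $h(n,d,u;e)$ be the least number of rows of such a matrix.

The next lemma collects elementary bounds. Part (c) is the usual random construction, as in [1], [6].

**Lemma 3.** *Let $2\le u<d\le n$ and $e\ge0$.*

*(a) $h(n,d,u;2e)\le2\,t(n,d,u;e)$.*

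*(b) $h(n,d,u;e)\ge\max\{(e+1)(d-u+1),\ \log_2(n/u)\}$.*

*(c) For fixed $u$, both $h(n,d,u;e)$ and $t(n,d,u;e)$ are $O(d^2\ln n+ed)$.*

*Proof.* (a) A test separates $D$ from $D\setminus\{i\}$ exactly when it contains $i$ and has $u$ items of $D$. Thus a design correcting $e$ errors satisfies Definition 1, with parameter $2e$, whenever $|D|>u$. Adding $2e+1\le t(n,d,u;e)$ copies of the row $[n]$ handles $|D|=u$.

(b) Apply Definition 1 to $D=[s]$ and $i=s$. For each $u\le s\le d$, more than $e$ rows have $s$ as their $u$th smallest item, which gives the first bound. Next, if a matrix has $h$ rows and $n>u2^h$, then $u+1$ of its columns are equal. No row contains exactly $u$ of these items.

(c) For each power of two $s$ with $2\le s<2d$, take $\lceil C_us(s\ln n+e)\rceil$ rows whose entries are independently $1$ with probability $1/(2s)$. Consider $(D,D',i)$ with $|D|\ge u$, $s/2<|D|\le s$, $|D'|\le|D|$, and $i\in D\setminus D'$. One such row contains $i$, exactly $u$ items of $D$, and no item of $D'\setminus D$ with probability at least
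$$\binom{|D|-1}{u-1}(2s)^{-u}\Bigl(1-\frac1{2s}\Bigr)^{2s}=\Omega_u(1/s).$$
For large $C_u$, the Chernoff bound gives at least $2e+1$ such rows except with probability $n^{-10s}$. There are at most $n^{5s}$ triples for each $s$, so some matrix works for all triples. These rows are positive for $D$ and negative for $D'$. Taking $D'=\emptyset$ shows that the matrix is also good. ∎

## IV. Proposed lower bounds

To defeat a matrix, we need an item $i$ and a set $Z\not\ni i$ such that no row through $i$ contains exactly $u-1$ items of $Z$. A random set $F$ puts at least $u$ items into most large rows. We extend $F$ so that its count in each remaining row is divisible by an integer $q$ that does not divide $u-1$.

There are two difficulties. First, the familiar way to obtain such counts is to take $q$ petals of a sunflower of sets with equal sums. This discards the kernel, whereas we must keep every item of $F$. Sections IV-A and IV-B resolve this. Second, the remaining rows depend on $F$. Section IV-C resolves this with two random sets, each of which determines the constraints on the other.

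### A. On the growth of a set of sums

Let $\Gamma$ be a finite abelian group and let $\emptyset\ne X\subseteq\Gamma$. Let $B_1,\dots,B_R$ be disjoint bins of $b$ items each, with values in $\Gamma$, and put $\kappa=\lfloor\sqrt b\rfloor$.

For $P\subseteq[R]$, let $X_P$ be the set of $z\in\Gamma$ for which some $\kappa$-spread random transversal $A$ of $(B_j)_{j\in P}$ always satisfies $z-\sigma(A)\in X$. In particular, $X_\emptyset=X$.

**Lemma 4.** *Let $\alpha\ge1$ and $c=\exp(-32\alpha)/64$. Suppose that $R=2^\rho$ for an integer $0\le\rho\le\alpha\ln b$, that $b^c\ge c^{-2}$, and that $|\Gamma|\le b^{R/4}$. Then at least one of the following holds.*

*(i) For some $j$ and some $y\in B_j$, at least $|X|/b$ elements $s\in X$ satisfy $s+v(y)\in X_{\{j\}}$.*

*(ii) For some nonempty $P\subseteq[R]$, we have $|X_P|\ge b^{c|P|}|X|$.*

*Proof.* Assume that (ii) fails. Choose $s\in X$ and a transversal $A$ of all the bins, uniformly and independently. Let $A_J$ be the part of $A$ in the bins indexed by $J$, and put
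$$M_J=\max\{|P|:\ P\subseteq J,\ s+\sigma(A_P)\in X_P\}.$$
This number depends only on $(s,A_J)$ and is nondecreasing in $J$.

*Step 1: a counting bound.* For every $J$, every $z\in\Gamma$, and every real $\delta\ge0$,
$$\#\{(s,A_J):\ s+\sigma(A_J)=z,\ M_J\le|J|-\delta\}\le b^{|J|-\delta/2}.\tag{1}$$
We use the standard kernel extraction from sunflower arguments [13]. Let $\mathcal A$ be the family of transversals counted in (1); each determines its $s$. Assume $\mathcal A\neq\emptyset$, and choose $Y$ maximizing
$$\kappa^{|Y|}\cdot\#\{A'\in\mathcal A:Y\subseteq A'\}.$$
Let $P\subseteq J$ index the bins that $Y$ misses. By maximality, $A'\setminus Y$ is $\kappa$-spread when $A'$ is uniform among the members containing $Y$. Hence $z-\sigma(Y)\in X_P$.

For each of these members, $s+\sigma(A'_P)=z-\sigma(Y)$. Thus $|P|\le M_J$, and so $|Y|\ge\delta$. Comparing $Y$ with the empty set gives
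$$|\mathcal A|\le\kappa^{|Y|}b^{|J|-|Y|}\le b^{|J|-\delta/2}.$$

*Step 2: the largest scale.* For $0\le j\le\rho$, define
$$f_j=\max_{|J|=2^j}\frac{\mathbb E M_J}{2^j},\qquad g_j=c+\frac{\ln(1/f_j)}{\ln b}.$$
Summing (1) over $z$ gives
$$\Pr[M_{[R]}\le R/4]\le|\Gamma|\,b^{-3R/8}\le b^{-R/8}\le1/2.$$
Therefore $f_\rho\ge1/8$. Since $b^c\ge8$, we get $g_\rho\le2c$.

*Step 3: halving the scale.* We claim that, for $j\ge1$,
$$g_j\le1/32\quad\Longrightarrow\quad f_{j-1}\ge(1-16g_j)f_j.\tag{2}$$
Put $k=2^j$, $f=f_j$, and $\eta=4g_j$. Split a set $J$ attaining $f_j$ into equal halves $J_1,J_2$, and let $\Delta=M_J-M_{J_1}-M_{J_2}$. Then
$$\mathbb E\Delta\ge k(f_j-f_{j-1}).$$

Let $E$ be the event that $\Delta>2\eta M_J$ and $M_J>\eta fk$. On $E$, take a set $P$ attaining $M_J$ and write $p=|P|$. Since $M_{P\cap J_l}\le M_{J_l}$, some $l\in\{1,2\}$ satisfies
$$s+\sigma(A_P)\in X_P\quad\text{and}\quad M_{P\cap J_l}\le|P\cap J_l|-\eta p.\tag{3}$$

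For fixed $P$ and $l$, we count the pairs $(s,A_P)$ satisfying (3). As (ii) fails, there are at most $b^{cp}|X|$ choices of $s+\sigma(A_P)$. There are $b^{|P\setminus J_l|}$ choices of $A_{P\setminus J_l}$. These choices fix $s+\sigma(A_{P\cap J_l})$, so (1) leaves at most $b^{|P\cap J_l|-\eta p/2}$ possibilities. Thus (3) has probability at most
$$b^{(c-\eta/2)p}=(b^{-c}f^2)^p.$$

For $p>\eta fk$, the number of sets $P$ of size $p$ is at most $(3k/p)^p\le(3/(\eta f))^p$. Also, $b^{-c}\le c^2\le\eta^2/16$. Consequently,
$$\Pr[E]\le2\sum_{p\ge1}\Bigl(\frac{3\eta f}{16}\Bigr)^p\le\eta f.$$
We always have $\Delta\le M_J\le k$. Outside $E$, we have $\Delta\le2\eta M_J+\eta fk$. Hence $\mathbb E\Delta\le4\eta fk$, which proves (2).

*Step 4: the smallest scale.* Since $-\ln(1-x)\le2x$ for $0\le x\le1/2$, the conclusion of (2) gives $g_{j-1}\le g_j(1+32/\ln b)$. By downward induction,
$$g_j\le2c\exp\bigl(32(\rho-j)/\ln b\bigr)\le2c\exp(32\alpha)=1/32$$
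for all $j$. In particular, $f_0\ge1/b$. Thus, for some bin $B_j$ and a uniform $y\in B_j$, we have $\Pr[s+v(y)\in X_{\{j\}}]\ge1/b$. Fixing the best $y$ gives (i). ∎

### B. The completion procedure

**Lemma 5.** *For every $\epsilon\in(0,1/2)$ there are constants $C_1\ge1$ and $N_0$ with the following property. Let $V$ be a set of $N\ge N_0$ items. Let $m$ and $q$ be integers with $1\le m\le N^{1/2-\epsilon}$ and $2\le q\le\ln N$. Give the items arbitrary values in an abelian group $\Gamma$ with $q\Gamma=0$ and $|\Gamma|\le N^m$. Then, with probability at least $0.9$, a uniformly random $m$-subset $F$ of $V$ is contained in a set $Z\subseteq V$ with*
$$\sigma(Z)=0\qquad\text{and}\qquad|Z|\le C_1qm.$$

*Proof.* Put $b=\lceil N^\epsilon\rceil$, $\kappa=\lfloor\sqrt b\rfloor$, and $\alpha=2/\epsilon$. Let $R$ be the least power of two with $R\ge4m/\epsilon$. Then $|\Gamma|\le b^{m/\epsilon}\le b^{R/4}$. For large $N$, the other hypotheses of Lemma 4 also hold, with $c=c(\epsilon)$.

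We read the items of $F$ in random order. We maintain a nonempty set $X\subseteq\Gamma$ and a collection of disjoint *reserved* bins. Initially $X=\{0\}$ and nothing is reserved. An item is *free* if it has not been read and lies in no reserved bin.

A free item $y$ is *absorbable* if there is a set $B$ of $b-1$ other free items such that at least $|X|/b$ elements $s\in X$ satisfy
$$\#\{y'\in B:\ s+v(y)-v(y')\in X\}\ge\kappa-1.\tag{4}$$

Until all of $F$ has been read, apply the following rules. All choices are made deterministically from the items read so far.

1. **Growth.** If at least $Rb$ free items are not absorbable, form $R$ bins of size $b$ from them and apply Lemma 4. Case (i) would make its item $y$ absorbable, with $B=B_j\setminus\{y\}$. So case (ii) holds. Replace $X$ by $X_P$ and reserve only the bins indexed by $P$.
2. **Absorption.** Otherwise, read the next item $y$. Stop with failure if it is reserved or not absorbable. If it is absorbable, reserve its set $B$ and replace $X$ by the set of all $s+v(y)$ for which $s\in X$ satisfies (4).

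*Number of bins.* Suppose that growth steps have reserved $p$ bins in total. Each absorption shrinks $X$ by a factor of at most $b$, so
$$b^{cp-m}\le|X|\le|\Gamma|\le b^{m/\epsilon}.$$
Hence the procedure terminates and reserves at most $C_2m$ bins, where $C_2=1+(1+1/\epsilon)/c$.

*Failure probability.* Each item read is uniform among at least $N-m$ items. At most $(C_2m+R)b$ of these cause failure. The total failure probability is at most
$$\frac{m(C_2m+R)b}{N-m}=O_\epsilon(N^{-\epsilon}),$$
which is below $0.1$ for large $N$. In a successful run, all reserved bins are disjoint from $F$.

*Invariant.* Call $z\in\Gamma$ *represented* if there is a $(\kappa-1)$-spread random set that always has sum $z$, lies in the reserved bins, and has at most one item in each bin. Let $w$ be the sum of the values read so far. We claim that $s$ and $s-w$ are represented for every $s\in X$. Initially, the empty set represents $0$.

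In a growth step, let $z\in X_P$. Draw the transversal $A$ from the definition of $X_P$. Conditionally on $A$, draw a representation of $z-\sigma(A)\in X$, and take the union with $A$. The two parts lie in disjoint bins, and the second is spread for every value of the first. The union is therefore $(\kappa-1)$-spread and represents $z$. Using a representation of $z-\sigma(A)-w$ instead shows that $z-w$ is represented.

In an absorption step, let $z=s+v(y)$. Draw $y'$ uniformly from the items counted in (4), and add a representation of $z-v(y')\in X$. This represents $z$. The element $z-(w+v(y))=s-w$ was already represented. This proves the invariant.

*Construction of $Z$.* At the end, $w=\sigma(F)$. Fix $s\in X$, and color the items independently and uniformly with $q$ colors. A color class can be coupled to contain $q$ independent random sets of density $q^{-2}$. For large $N$, we have $q^{-2}\ge C_0\ln N/(\kappa-1)$. By Lemma 1, a given class therefore contains a representing set of a given represented element, except with probability $2^{-q}$.

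Since $q2^{-q}<1$, some coloring has a representing set of $s-w$ in the first class and a representing set of $s$ in every other class. Let $Z$ be the union of $F$ and these $q$ disjoint sets. Then
$$\sigma(Z)=w+(s-w)+(q-1)s=qs=0,$$
and $|Z|\le m+qC_2m$. Take $C_1=2C_2$. ∎

### C. The main bound

Let $q(u)$ be the least positive integer that does not divide $u-1$. It equals $2$ for even $u$. In general $q(u)\le2+\log_2u$, because $\operatorname{lcm}(1,\dots,k)\ge2^{k-1}$.

**Theorem 1.** *For every $\epsilon\in(0,1/2)$ there are constants $c_\epsilon,C_\epsilon>0$ with the following property. If $u\ge2$, $q=q(u)$, and $C_\epsilon qu\le d\le n^{1/2-\epsilon}$, then*
$$h(n,d,u;0)\ge c_\epsilon\,\frac{d^2\ln n}{u\,q^2\ln q}.$$

*Proof.* Put $N=\lfloor(n-1)/2\rfloor$ and $m=\lfloor(d-1)/(2C_1q)\rfloor$. For large $C_\epsilon$, we have $m\ge\max\{u,d/(4C_1q)\}$, and $N,m,q$ satisfy the hypotheses of Lemma 5. It suffices to show that no matrix with
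$$h\le\frac{m^2\ln N}{10u\ln q}\tag{5}$$
rows is good.

Choose an item $i$ and disjoint $N$-sets $V_1,V_2\subseteq[n]\setminus\{i\}$ uniformly at random. Then choose independent uniform $m$-subsets $F_1\subseteq V_1$ and $F_2\subseteq V_2$. For $k=1,2$, let $U_k$ be the set of rows that contain $i$ and fewer than $u$ items of $F_k$.

Given the set $F_k\cup\{i\}$, the item $i$ is uniform in it. A row belongs to $U_k$ only if it contains at most $u$ items of this set and $i$ is one of them. Hence
$$\mathbb E|U_k|\le\frac{uh}{m+1}.$$
By (5) and Markov's inequality, $q^{|U_k|}\le N^m$ except with probability at most $0.1$.

Condition on $i,V_1,V_2,F_1$, and suppose that $q^{|U_1|}\le N^m$. Give each item of $V_2$ its column restricted to $U_1$ as its value in $\mathbb Z_q^{U_1}$. These values are now fixed, and $F_2$ is still uniform. By Lemma 5, except with probability at most $0.1$, there is a set $Z_2$ with
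$$F_2\subseteq Z_2\subseteq V_2,\qquad|Z_2|\le C_1qm,\qquad|Q\cap Z_2|\equiv0\pmod q\ \text{ for all }Q\in U_1.$$
Exchanging the two indices gives the corresponding set $Z_1$ for the rows in $U_2$. The four failure probabilities sum to at most $0.4$, so some outcome has both $Z_1$ and $Z_2$.

Let $D=\{i\}\cup Z_1\cup Z_2$. Then $u<|D|\le d$. Consider any row $Q$ containing $i$.

- If $Q\notin U_k$ for some $k$, then $Q$ contains at least $u$ items of $F_k$. Hence $|Q\cap D|\ge u+1$.
- If $Q\in U_1\cap U_2$, then $q$ divides $|Q\cap D|-1$. Since $q$ does not divide $u-1$, we have $|Q\cap D|\ne u$.

Thus Definition 1 fails for $D$ and $i$. ∎

### D. When the number of defective items is large

The upper bound below applies Coppersmith's sliding argument [16] along a binary tree. The lower bound extends the $\Omega(n\ln n)$ bound of [8] for $u=2$ and $d=n$.

**Theorem 2.** *For all $u\ge2$ and $2u\le d\le n$,*
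$$\frac1{128}\min\Bigl\{\frac{d^2}u,\ n\ln\frac du\Bigr\}\le h(n,d,u;0)\le n\Bigl\lceil\log_2\frac n{u-1}\Bigr\rceil.$$

*Proof.* For the upper bound, halve $[n]$ repeatedly, as evenly as possible. Consider a block with at least $u$ items and halves $B,B'$. Take as rows the unions of $B$ with each nonempty initial segment of $B'$, and of $B'$ with each nonempty initial segment of $B$. Each level of the tree contributes at most $n$ rows, and at most $\lceil\log_2(n/(u-1))\rceil$ levels contribute.

For $i\in D$, following the tree upward enlarges $\{i\}$ to $[n]$ one item at a time. Some set on the way has exactly $u$ items of $D$. It lies in a block with at least $u$ items, so it is a row.

For the lower bound, Lemma 3(b) settles $d<64u$. Let $d\ge64u$, and consider a matrix whose number $h$ of rows is below the stated bound. By averaging, some item $i$ has
$$W:=\sum_{Q\ni i}\frac1{|Q|}\le\frac hn.$$
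From now on we consider only rows through $i$. Let $r(K)$ be the number of them with size at most $K$, so that $W=\int_0^\infty r(K)K^{-2}\,dK$. Some $K\in[4u,d/2]$ satisfies $r(K)\le K/2$. Otherwise,
$$W\ge\tfrac12\ln\frac d{8u}\ge\tfrac14\ln\frac du,$$
contrary to the assumption on $h$. Call a row *small* if its size is at most this $K$, and *large* otherwise.

Apply Lemma 2 to the small rows, with $A=\emptyset$ and $Y=[n]\setminus\{i\}$. It gives a set $X\subseteq Y$ that omits at most $K/2$ items of $Y$ and is clear for the small rows. Every large row satisfies
$$|Q\cap X|\ge|Q|-1-K/2\ge|Q|/4>u.$$
So $X$ is clear for all rows through $i$.

Form $F$ by keeping each item of $X$ independently with probability $p=d/(4n)$. For a large row,
$$\Pr[|Q\cap F|<u]\le\mathbb E\frac u{|Q\cap F|+1}\le\frac u{p(|Q\cap X|+1)}\le\frac{4u}{p|Q|}.$$
The expected number of large rows with fewer than $u$ items of $F$ is thus at most $4uW/p\le d/8$. Also, $\mathbb E|F|\le d/4$. Fix $F$ for which these two quantities sum to at most $3d/8$. If necessary, enlarge it within $X$ to $u$ items.

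Apply Lemma 2 again, with $A=X$ and $Y=F$, to all rows having fewer than $u$ items of $F$. At most $d/4$ of them are small. We obtain $F\subseteq Z\subseteq X$ with
$$u\le|Z|\le3d/8+u+d/4<d.$$
No row through $i$ has exactly $u-1$ items of $Z$. Hence Definition 1 fails for $D=Z\cup\{i\}$. ∎

### E. Instantiations

**Corollary 1.** *Fix $u\ge2$ and $\epsilon\in(0,1/2)$. For all $u<d\le n^{1/2-\epsilon}$ and $e\ge0$, both $h(n,d,u;e)$ and $t(n,d,u;e)$ are*
$$\Theta(d^2\ln n+ed),$$
*with constants depending only on $u$ and $\epsilon$.*

*Proof.* The upper bounds are Lemma 3(c). The bound $h=\Omega(d^2\ln n)$ follows from Theorem 1 when $d\ge C_\epsilon q(u)u$. For the remaining, bounded values of $d$, it follows from $h\ge\log_2(n/u)$. Lemma 3(b) also gives $h=\Omega(ed)$. Lemma 3(a) transfers both bounds to $t$. ∎

**Corollary 2.** *Fix $u\ge2$ and $\theta\in(0,1]$ with $\theta\ne1/2$, and let $d=\lfloor n^\theta\rfloor$. As $n\to\infty$,*
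$$h(n,d,u;0)=\Theta\bigl(\min\{d^2,n\}\ln n\bigr).$$
*If $\theta<1/2$, then $t(n,d,u;0)$ is $\Theta(\ln n)$ times the optimal number of non-adaptive tests in CGT.*

*Proof.* Use Corollary 1 for $\theta<1/2$ and Theorem 2 for $\theta>1/2$. For $\theta<1/2$, the optimum in CGT is $\Theta(d^2)$ [4], [5]. ∎

## V. Conclusion

For a fixed threshold $u\ge2$ and $u<d\le n^{1/2-\epsilon}$, random good measurement matrices have the optimal order for every number of errors. The same holds for random test designs. In this range, the logarithmic saving that Reed–Solomon codes give in CGT has no counterpart in TGT.

Two questions remain. For fixed $u$ and $d=\sqrt n$, our bounds are $\Omega(n)$ and $O(n\ln n)$. The completion procedure does not apply there, since a random set may meet the items that it cannot absorb. Also, Theorem 1 allows $u$ to grow, but we have not shown that its dependence on $u$ is optimal.
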